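\documentclass[acmsmall,screen,nonacm]{acmart}

\newcommand\bx{\mathbf{x}}
\newcommand\by{\mathbf{y}}
\newcommand\bz{\mathbf{z}}
\newcommand\be{\mathbf{e}}
\newcommand\bv{\mathbf{v}}
\newcommand\bw{\mathbf{w}}
\newcommand\bX{\mathbf{X}}
\newcommand\bQ{\mathbf{Q}}
\newcommand\bJ{\mathbf{J}}
\newcommand\bphi{\boldsymbol{\phi}}
\newcommand\calS{\mathcal{S}}
\newcommand\calI{\mathcal{I}}
\newcommand\calX{\mathcal{X}}
\newcommand\calP{\mathcal{P}}
\newcommand\calH{\mathcal{H}}
\newcommand\RR{\mathbb{R}}
\newcommand\CC{\mathbb{C}}
\newcommand\esp[1]{\mathbb{E}\left[#1\right]}
\newcommand\Proba[1]{\mathbb{P}\left(#1\right)}
\newcommand\norm[1]{\left\|#1\right\|}
\newcommand\abs[1]{\left|#1\right|}
\newcommand\ind[1]{\mathbf{1}_{\{#1\}}}

\begin{document}

\title[Mean Field Approximations for Heterogeneous Systems: A Short Proof]{Mean Field and Refined Mean Field Approximations for Heterogeneous Systems: A Short Proof}
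\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mean field approximation replaces a Markov chain of $n$ interacting objects by a differential equation. Allmeier and Gast proved that it stays accurate when all objects are different. Suppose that objects have finitely many states and that tuples of $d\le d_{\max}$ objects interact at rates that are uniformly $O(1/n^{d-1})$. Then, on bounded time intervals, the mean field approximation gives the law of each object up to $O(1/n)$, and the refined approximation gives it up to $O(1/n^2)$. Their proof rests on a case-by-case analysis of the partial derivatives of the mean field flow up to order four. We prove both theorems, under the same assumptions, without this analysis. Gr\"onwall's lemma extends the flow to complex initial conditions at $\ell^1$-distance of order $n$ from the state space, and Cauchy's inequality then controls every order at once. Under the same assumptions, a short induction yields an expansion with error $O(1/n^m)$ for each fixed $m$.
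\end{abstract}

\maketitle

\section{Introduction}

A system of $n$ interacting objects has exponentially many states, so its law can rarely be computed. Mean field approximation treats the objects as independent and describes their laws by ordinary differential equations (ODEs). For identical objects with smooth transition rates, its finite-time accuracy is well understood. It is asymptotically exact \cite{kurtz}, its bias is $O(1/n)$ \cite{gast,kly}, and a correction term reduces the bias to $O(1/n^2)$ \cite{gvh,gbt}. The corrected version is known as the refined mean field approximation.

Allmeier and Gast \cite{ag} extended these bounds to systems in which every object has its own rates, such as the items of a cache or servers of different speeds. In their model, objects have finitely many states, at most $d_{\max}$ of them interact at a time, and the rates of $d$-tuples are uniformly $O(1/n^{d-1})$. They show that on bounded time intervals the state $S_k(t)$ of each object $k$ satisfies
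\begin{align*}
  \Proba{S_k(t)=s} &= \phi_{(k,s)}(\bx,t) + O(1/n),\\
  \Proba{S_k(t)=s} &= \phi_{(k,s)}(\bx,t) + v_{(k,s)}(\bx,t) + O(1/n^2),
\end{align*}
where $\bx$ is the initial state, $\bphi$ is the mean field flow and $\bv$ is the refinement term. The difficulty is that the dimension of the ODE grows with $n$. The error terms are sums of many partial derivatives of $\bphi$, and the size of a summand depends on which of its indices refer to the same object. In \cite{ag}, these cases are worked out for derivatives of order one to four.

In this paper, we give a short proof of both results. The idea is to compare two distances. A transition moves the state by $O(1)$ in the $\ell^1$ norm, whereas the flow is holomorphic up to a distance of order $n$ from the state space. By Cauchy's inequality, each derivative in the direction of a jump therefore gains a factor $1/n$. As the total jump rate is $O(n)$, the $m$-th term in the Taylor expansion of the generator is $O(n^{1-m})$. The transitions that involve the observed object $k$ lose one factor $n$, but their total rate is only $O(1)$, so they contribute at the same order.

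We keep the comparison of generators used in \cite{ag} and replace the estimates, which are the bulk of that proof. The eight derivative bounds of \cite[Lemma~D.1]{ag} and the index counting of \cite[Lemma~D.2]{ag} give way to one Gr\"onwall argument on the ODE itself and one use of Cauchy's inequality. The separate second-order estimate \cite[Lemma~D.4]{ag} disappears: we prove the first-order bound for a class of functions that contains its own leading error term, so it can simply be applied twice. Applying it repeatedly gives an expansion to every order. This includes the $O(1/n^3)$ bound that is suggested, but not proved, in \cite[Section~4.3]{ag}. We use no result of \cite{ag}, and the only external tools are textbook facts.

\paragraph*{Roadmap} Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:model} recalls the model and Section~\ref{sec:results} states the theorems. Section~\ref{sec:proofs} proves them, and Section~\ref{sec:conclusion} concludes. The appendix checks an identity for the refinement term.

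\section{Related Work}
\label{sec:related}

\paragraph*{Generators and refined mean field methods}
The model, its representation by indicators, and Theorems~\ref{th:MF} and~\ref{th:RMF} are due to Allmeier and Gast \cite{ag}. So is the outline of the proof, which is to compare generators, expand by Taylor's formula, and compare generators again. It builds on \cite{kly,gast,gvh,gbt}. Lemmas~\ref{lem:generator} and~\ref{lem:integral} below are the two exact identities of that approach \cite[Lemmas~6.1 and~D.3]{ag}, and we prove them for completeness. Expanding a weak error by iterating a first-order estimate is familiar from Talay and Tubaro \cite{tt}. For exchangeable particles, expansions to all orders were obtained by Paul and Pulvirenti \cite{pp} for Kac-type and quantum models, and by Chassagneux, Szpruch and Tse \cite{cst} for diffusions.

\paragraph*{Heterogeneous populations}
Keliger and R\'ath \cite{kr} prove a first-order bound by a graphical construction. Their result also covers sparse networks, which ours does not. It concerns the unrefined approximation, and only one object may change state at a time, which excludes the swaps of the cache model of \cite{ag}. First-order bounds with respect to a graphon limit are given in \cite{graphon}. Ying \cite{ying1,ying2} studies the steady state of averages over the population under stability assumptions. The hypotheses of \cite{ying2} include $\ell^1$ bounds on the first two derivatives of the flow along jumps. To our knowledge, \cite{ag} contains the only earlier proof of Theorem~\ref{th:RMF}.

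\paragraph*{Holomorphic estimates}
Bounding derivatives by Cauchy's inequality on shrinking complex domains is a classical device. It underlies the abstract Cauchy--Kovalevskaya theorem \cite{nirenberg} and the backward error analysis of numerical integrators \cite{bg}. Finkelshtein, Kondratiev and Oliveira \cite{fko} use scales of spaces of holomorphic generating functionals to study a mean field limit locally in time. What we add is a domain and a weight, \eqref{eq:tube} and \eqref{eq:norm}, for which this device gives the right power of $n$ for a single object of a heterogeneous system.

\section{The Heterogeneous Population Model}
\label{sec:model}

\subsection{Interaction Model}

We work with the model of \cite[Section~3]{ag}. There are $n$ objects, whose states $S_1(t),\dots,S_n(t)$ lie in a finite set $\calS$ and together form a continuous time Markov chain. A \emph{transition} $\alpha$ consists of an ordered tuple $(k_1,\dots,k_d)$ of distinct\footnote{Repeated objects can be allowed, provided that \eqref{eq:transitions} still defines a chain on $\calX$. The proofs of the three theorems make no other use of distinctness. They do not use the symmetry convention that \cite{ag} places on the rates either.} objects with $1\le d\le d_{\max}$, of departure states $(s_1,\dots,s_d)$, and of arrival states $(s'_1,\dots,s'_d)$. When these objects are in the departure states, they move together to the arrival states at rate $r_\alpha/(dn^{d-1})$. The coefficients $r_\alpha$ may depend on $n$ and on all the data of $\alpha$. The only assumption is that
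\begin{align}
  \label{eq:bound}
  0\le r_\alpha\le\bar r\qquad\text{for all }\alpha,
\end{align}
where $\bar r$, like $\calS$ and $d_{\max}$, does not depend on $n$. We write $\alpha\ni k$ if $k$ is one of $k_1,\dots,k_d$.

\subsection{State Representation}

Let $\calI=\{1,\dots,n\}\times\calS$ and $X_{(k,s)}(t)=\ind{S_k(t)=s}$. The vector $\bX(t)$ takes its values in the set $\calX$ of vertices of the product of simplices
\begin{align*}
  \calP=\Big\{\by\in[0,1]^{\calI} : \sum_{s\in\calS}y_{(k,s)}=1\text{ for all }k\Big\}.
\end{align*}
Let $(\be_i)_{i\in\calI}$ be the canonical basis. The transition $\alpha$ adds $\Delta_\alpha$ to $\bX$ at rate $\beta_\alpha(\bX)$, where
\begin{align}
  \label{eq:transitions}
  \Delta_\alpha=\sum_{j=1}^d\big(\be_{(k_j,s'_j)}-\be_{(k_j,s_j)}\big),
  \qquad
  \beta_\alpha(\bz)=\frac{r_\alpha}{dn^{d-1}}\prod_{j=1}^d z_{(k_j,s_j)}.
\end{align}
Hence the generator of $\bX$ is
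\begin{align*}
  Lh(\by)=\sum_{\alpha:\,\beta_\alpha(\by)>0}\beta_\alpha(\by)\big(h(\by+\Delta_\alpha)-h(\by)\big),\qquad\by\in\calX.
\end{align*}

\subsection{Main Notations}

We write $\partial_i$ for the partial derivative in coordinate $i\in\calI$, and $\partial_\alpha=\sum_i(\Delta_\alpha)_i\,\partial_i$ for the derivative along the jump $\Delta_\alpha$. The terms and the remainders of the Taylor expansion of $L$ are
\begin{align*}
  L_mh=\frac1{m!}\sum_\alpha\beta_\alpha\,\partial_\alpha^mh,
  \qquad
  R_m=L-L_1-\dots-L_{m-1}\qquad(m\ge1).
\end{align*}

We fix a time horizon $T<\infty$. The notation $O(\varepsilon)$ stands for a quantity of modulus at most $c\,\varepsilon$, where $c$ depends only on $T$, $\bar r$, $|\calS|$ and $d_{\max}$, and on the parameters $m$ and $\rho$ where these appear. In particular, all bounds are uniform in $n\ge1$, in the observed object, in the initial state and in $t\in[0,T]$.

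\section{Main Results}
\label{sec:results}

\subsection{Drift and Mean Field Approximation}

The drift and the covariance rate of the chain are the polynomials
\begin{align*}
  f(\bz)=\sum_\alpha\beta_\alpha(\bz)\Delta_\alpha,
  \qquad
  \bQ(\bz)=\sum_\alpha\beta_\alpha(\bz)\Delta_\alpha\Delta_\alpha^{\top}.
\end{align*}
Thus $L_1=\sum_if_i\,\partial_i$ and $L_2=\frac12\sum_{i,j}Q_{ij}\,\partial_i\partial_j$. The mean field approximation $\bphi(\bz,t)$ is the solution of $\dot\bphi=f(\bphi)$ with $\bphi(\bz,0)=\bz$. For a function $h$, we set
\begin{align*}
  \Phi_th(\bz)=h(\bphi(\bz,t)).
\end{align*}
By \eqref{eq:transitions}, $\sum_sf_{(k,s)}=0$ for every $k$, and $f_i(\by)\ge0$ whenever $\by\ge0$ and $y_i=0$. A solution that starts in $\calP$ therefore stays in $\calP$ and exists for all $t\ge0$.\footnote{Consider $\dot\by=f(\by^+)$, where $\by^+$ is the coordinatewise positive part. No coordinate decreases while it is nonpositive. So a solution that starts in $\calP$ stays nonnegative, and hence solves the original ODE.}

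\subsection{Accuracy of the Mean Field Approximation}

The first result is Theorem~4.1 of \cite{ag}.

\begin{theorem}
  \label{th:MF}
  Consider the model of Section~\ref{sec:model} with the rate bound \eqref{eq:bound} and $\bX(0)=\bx\in\calX$. For all $(k,s)\in\calI$ and $t\in[0,T]$,
  \begin{align*}
    \Proba{S_k(t)=s}=\phi_{(k,s)}(\bx,t)+O(1/n).
  \end{align*}
\end{theorem}

\begin{proof}[Key ideas of the proof]
  Let $h(\bz)=z_{(k,s)}$. The error is a time integral of expectations of $R_2\Phi_{t-\tau}h$. We define a family of norms in which $\Phi_t$ is bounded, and in which $L_m$ and $R_m$ are of size $O(n^{1-m})$. The theorem is the case $m=2$. See Section~\ref{sec:proof_mf}.
\end{proof}

\subsection{Accuracy of the Refined Mean Field Approximation}

Let $\bJ=(\partial_jf_i)_{i,j}$ be the Jacobian matrix of the drift. As in \cite{gbt} and \cite[Appendix~B.2]{ag}, the refinement term $\bv(\bx,t)$ and the symmetric matrix $\bw(\bx,t)$ vanish at $t=0$ and solve
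\begin{align}
  \label{eq:vw}
  \dot\bv=\bJ\bv+\frac12\sum_{i,j\in\calI}w_{ij}\,\partial_i\partial_jf,
  \qquad
  \dot\bw=\bJ\bw+\bw\bJ^{\top}+\bQ.
\end{align}
Here $\bJ$, $\partial_i\partial_jf$ and $\bQ$ are evaluated at $\bphi(\bx,t)$. The second result is Theorem~4.2 of \cite{ag}.

\begin{theorem}
  \label{th:RMF}
  Consider the model of Section~\ref{sec:model} with the rate bound \eqref{eq:bound} and $\bX(0)=\bx\in\calX$. For all $(k,s)\in\calI$ and $t\in[0,T]$,
  \begin{align*}
    \Proba{S_k(t)=s}=\phi_{(k,s)}(\bx,t)+v_{(k,s)}(\bx,t)+O(1/n^2).
  \end{align*}
\end{theorem}

\begin{proof}[Key ideas of the proof]
  The leading part of the previous error comes from the function $L_2\Phi_{t-\tau}h$, whose norm is $O(1/n)$. The first-order bound applies to this function too, so replacing $\bX$ by $\bphi$ in it costs $O(1/n^2)$. What remains is $v_{(k,s)}$. See Section~\ref{sec:proof_rmf}.
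\end{proof}

\subsection{Higher-Order Approximations}

For a fixed initial state $\bx$ and any function $h$ that is smooth near $\calP$, define
\begin{align}
  \label{eq:V}
  V_0(t,h)=\Phi_th(\bx),
  \qquad
  V_j(t,h)=\sum_{p=1}^{j}\int_0^tV_{j-p}\big(\tau,L_{p+1}\Phi_{t-\tau}h\big)\,d\tau\quad(j\ge1).
\end{align}

\begin{theorem}
  \label{th:all}
  Consider the model of Section~\ref{sec:model} with the rate bound \eqref{eq:bound} and $\bX(0)=\bx\in\calX$. Let $(k,s)\in\calI$ and $h(\bz)=z_{(k,s)}$. For each fixed $m\ge1$ and all $t\in[0,T]$,
  \begin{align*}
    \Proba{S_k(t)=s}=\sum_{j=0}^{m-1}V_j(t,h)+O(1/n^m).
  \end{align*}
\end{theorem}

Here $V_0=\phi_{(k,s)}$, and $V_1=v_{(k,s)}$ by Lemma~\ref{lem:integral}. The proof is in Section~\ref{sec:proof_all}. It also shows that $V_j$ is the coefficient of $C^{-j}$ in the size expansion \cite{gbt} of the system with $C$ copies of each object. The case $m=3$ is therefore the approximation proposed in \cite[Section~4.3]{ag}.

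\section{Proofs}
\label{sec:proofs}

Section~\ref{sec:notation} defines the norms and Section~\ref{sec:generator} expresses the error through the generators. All the estimates are in Section~\ref{sec:bounds}. The theorems follow in Sections~\ref{sec:proof_mf} to~\ref{sec:proof_all}.

Besides Gr\"onwall's lemma and Taylor's formula, we use two classical facts.
\begin{itemize}
  \item \emph{Dependence on the initial condition} \cite[Chapter~1]{cl}. The flow of a polynomial vector field on $\CC^{\calI}$ is defined on an open set of pairs $(\bz,t)\in\CC^{\calI}\times\RR$. On this set it is smooth, and it is holomorphic in $\bz$.
  \item \emph{Cauchy's inequality.} If $g$ is holomorphic near the disc $\{\zeta\in\CC:|\zeta|\le a\}$, then $|g^{(m)}(0)|/m!\le a^{-m}\max_{|\zeta|\le a}|g(\zeta)|$.
\end{itemize}

\subsection{Notation}
\label{sec:notation}

Fix the observed object $k$. For $\bz\in\CC^{\calI}$, let $\norm{\bz}=\sum_{i\in\calI}|z_i|$ and $\norm{\bz}_k=\sum_{s\in\calS}|z_{(k,s)}|$. On $\calP$, these are equal to $n$ and to $1$. We use the constants
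\begin{align*}
  D=d_{\max},\qquad K=\bar r\sum_{d=1}^{D}2^{d-1}|\calS|^d,\qquad M=e^{2DKT}.
\end{align*}
Every jump satisfies $\norm{\Delta_\alpha}\le2D$, and $\norm{\Delta_\alpha}_k=0$ unless $\alpha\ni k$.

For $0<\rho\le1$, consider the complex neighborhood of $\calP$ given by
\begin{align}
  \label{eq:tube}
  U_\rho=\big\{\bz\in\CC^{\calI} : \norm{\bz-\by}<\rho n\text{ for some }\by\in\calP\big\}.
\end{align}
Its points satisfy $\norm{\bz}<2n$. Let $\calH_\rho$ be the space of holomorphic functions $h:U_\rho\to\CC$ such that
\begin{align}
  \label{eq:norm}
  N_\rho(h):=\sup_{\bz\in U_\rho}\frac{|h(\bz)|}{1+\norm{\bz}_k}<\infty.
\end{align}
The weight is chosen so that $h(\bz)=z_{(k,s)}$ has $N_1(h)\le1$, although it takes values of order $n$ on $U_1$.

\subsection{Comparison of the Generators}
\label{sec:generator}

\begin{lemma}
  \label{lem:generator}
  If $h$ is smooth near $\calP$, then $\frac{d}{dt}\Phi_th=L_1\Phi_th$ near $\calP$, and
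  \begin{align}
    \label{eq:generator}
    \esp{h(\bX(t))}-h(\bphi(\bx,t))=\int_0^t\esp{(R_2\Phi_{t-\tau}h)(\bX(\tau))}d\tau.
  \end{align}
\end{lemma}

\begin{proof}
  For the first identity, differentiate $\Phi_{t+\varepsilon}h(\bz)=(\Phi_th)(\bphi(\bz,\varepsilon))$ at $\varepsilon=0$. Together with Kolmogorov's equation for the finite chain $\bX$, it gives
  \begin{align*}
    \frac{d}{d\tau}\esp{(\Phi_{t-\tau}h)(\bX(\tau))}=\esp{\big((L-L_1)\Phi_{t-\tau}h\big)(\bX(\tau))}.
  \end{align*}
  Since $L-L_1=R_2$, integrating over $[0,t]$ gives \eqref{eq:generator}.
\end{proof}

\subsection{Bounds in the Complex Domain}
\label{sec:bounds}

The assumption on the rates enters only through the first lemma.

\begin{lemma}
  \label{lem:rates}
  If $\by,\bz\in\CC^{\calI}$ satisfy $\norm{\by},\norm{\bz}\le2n$, then
  \begin{align*}
    \sum_\alpha\abs{\beta_\alpha(\bz)-\beta_\alpha(\by)}\le K\norm{\bz-\by},
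    \qquad
    \sum_\alpha\abs{\beta_\alpha(\bz)}\le K\norm{\bz},
    \qquad
    \sum_{\alpha\ni k}\abs{\beta_\alpha(\bz)}\le K\norm{\bz}_k.
  \end{align*}
\end{lemma}

\begin{proof}
  Changing one factor at a time gives
  \begin{align*}
    \sum_{i_1,\dots,i_d\in\calI}\abs{z_{i_1}\cdots z_{i_d}-y_{i_1}\cdots y_{i_d}}\le d(2n)^{d-1}\norm{\bz-\by}.
  \end{align*}
  As object $k$ can occupy $d$ positions, the sum of $\abs{z_{i_1}\cdots z_{i_d}}$ over the tuples that involve $k$ is at most $d(2n)^{d-1}\norm{\bz}_k$. Each tuple $(i_1,\dots,i_d)$ of objects and departure states belongs to at most $|\calS|^d$ transitions. Multiplying by $|\calS|^d\,\bar r/(dn^{d-1})$ and summing over $d$ proves the first and third bounds. The second is the first with $\by=0$.
\end{proof}

The next lemma says that composing with the flow costs only a constant factor.

\begin{lemma}
  \label{lem:flow}
  If $h\in\calH_\rho$ and $t\in[0,T]$, then $\Phi_th\in\calH_{\rho/M}$ and $N_{\rho/M}(\Phi_th)\le MN_\rho(h)$.
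\end{lemma}

\begin{proof}
  On the closed ball of radius $2n$, Lemma~\ref{lem:rates} gives
  \begin{align*}
    \norm{f(\bz)-f(\by)}\le2DK\norm{\bz-\by},\qquad\norm{f(\bz)}_k\le2DK\norm{\bz}_k.
  \end{align*}
  Let $\bz\in U_{\rho/M}$ and choose $\by\in\calP$ with $\norm{\bz-\by}<\rho n/M$. As long as $t\le T$ and the solution started at $\bz$ has stayed in this ball, Gr\"onwall's lemma yields
  \begin{align}
    \label{eq:gronwall}
    \norm{\bphi(\bz,t)-\bphi(\by,t)}\le M\norm{\bz-\by}<\rho n,
    \qquad
    \norm{\bphi(\bz,t)}_k\le M\norm{\bz}_k.
  \end{align}
  Since $\bphi(\by,t)\in\calP$, the first bound shows that $\bphi(\bz,t)\in U_\rho$, so the solution cannot reach the boundary of the ball. It therefore exists and satisfies \eqref{eq:gronwall} on all of $[0,T]$. Thus $\bphi(\cdot,t)$ maps $U_{\rho/M}$ holomorphically into $U_\rho$, and the second bound gives $\abs{h(\bphi(\bz,t))}\le MN_\rho(h)(1+\norm{\bz}_k)$.
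\end{proof}

The last lemma provides the powers of $n$.

\begin{lemma}
  \label{lem:cauchy}
  Let $h\in\calH_\rho$ and $m\ge1$. Then $L_mh\in\calH_{\rho/2}$, and both $N_{\rho/2}(L_mh)$ and $\max_{\calX}|R_mh|$ are at most
  \begin{align*}
    3K\,(4D/\rho)^m\,n^{1-m}\,N_\rho(h).
  \end{align*}
\end{lemma}

\begin{proof}
  By linearity, assume that $N_\rho(h)=1$. Put $a=\rho n/(4D)$, so that the claimed bound is $3Kn\,a^{-m}$. Let $\bz\in U_{\rho/2}$. For $|\zeta|\le a$ we have $\norm{\zeta\Delta_\alpha}\le\rho n/2$, and hence
  \begin{align*}
    \bz+\zeta\Delta_\alpha\in U_\rho,\qquad\norm{\bz+\zeta\Delta_\alpha}_k\le\norm{\bz}_k+n\ind{\alpha\ni k}.
  \end{align*}
  Cauchy's inequality for the function $\zeta\mapsto h(\bz+\zeta\Delta_\alpha)$ gives
  \begin{align}
    \label{eq:cauchy}
    \frac{\abs{\partial_\alpha^mh(\bz)}}{m!}\le a^{-m}\big(1+\norm{\bz}_k+n\ind{\alpha\ni k}\big).
  \end{align}
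  Multiply by $\abs{\beta_\alpha(\bz)}$ and sum over $\alpha$. By Lemma~\ref{lem:rates},
  \begin{align*}
    \abs{L_mh(\bz)}\le a^{-m}\big(2Kn(1+\norm{\bz}_k)+Kn\norm{\bz}_k\big)\le3Kn\,a^{-m}(1+\norm{\bz}_k).
  \end{align*}
  As $L_mh$ is holomorphic, this proves the claim on $L_mh$.

  Now let $\by\in\calX$. If $\beta_\alpha(\by)>0$, the segment from $\by$ to $\by+\Delta_\alpha$ lies in $\calP$, where \eqref{eq:cauchy} holds with $\norm{\bz}_k=1$. Taylor's formula on each such segment and Lemma~\ref{lem:rates} give
  \[
    \abs{R_mh(\by)}\le a^{-m}\sum_\alpha\beta_\alpha(\by)\big(2+n\ind{\alpha\ni k}\big)\le3Kn\,a^{-m}.\qedhere
  \]
\end{proof}

\subsection{Proof of Theorem~\ref{th:MF} (Mean Field Approximation)}
\label{sec:proof_mf}

Let $h\in\calH_\rho$ and $t\in[0,T]$. We bound the integrand of \eqref{eq:generator} by Lemma~\ref{lem:flow}, followed by Lemma~\ref{lem:cauchy} with $m=2$ and radius $\rho/M$. This gives
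\begin{align}
  \label{eq:first}
  \abs{\esp{h(\bX(t))}-h(\bphi(\bx,t))}\le\frac{48KD^2M^3T}{\rho^2}\cdot\frac{N_\rho(h)}{n}.
\end{align}
The theorem is the case $h(\bz)=z_{(k,s)}$ and $\rho=1$. \qed

\subsection{Proof of Theorem~\ref{th:RMF} (Refined Mean Field Approximation)}
\label{sec:proof_rmf}

Let $h(\bz)=z_{(k,s)}$ and $g_\tau=L_2\Phi_{t-\tau}h$ for $0\le\tau\le t$. By Lemmas~\ref{lem:flow} and~\ref{lem:cauchy},
\begin{align*}
  \max_{\calX}\abs{R_3\Phi_{t-\tau}h}=O(1/n^2),\qquad N_{1/(2M)}(g_\tau)=O(1/n).
\end{align*}
We insert $R_2=L_2+R_3$ in \eqref{eq:generator}, and then apply \eqref{eq:first} to $g_\tau$ at time $\tau$, with $\rho=1/(2M)$:
\begin{align*}
  \Proba{S_k(t)=s}-\phi_{(k,s)}(\bx,t)
  &=\int_0^t\esp{g_\tau(\bX(\tau))}d\tau+O(1/n^2)\\
  &=\int_0^tg_\tau(\bphi(\bx,\tau))\,d\tau+O(1/n^2).
\end{align*}
The last integral equals $v_{(k,s)}(\bx,t)$ by Lemma~\ref{lem:integral}. \qed

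\subsection{Proof of Theorem~\ref{th:all} (Higher-Order Approximations)}
\label{sec:proof_all}

We show by induction on $m$ that for all $\rho\in(0,1]$, $h\in\calH_\rho$ and $t\in[0,T]$,
\begin{align}
  \label{eq:induction}
  \esp{h(\bX(t))}=\sum_{j=0}^{m-1}V_j(t,h)+O\big(N_\rho(h)/n^m\big).
\end{align}
The case $m=1$ is \eqref{eq:first}. Let $m\ge2$, assume that $N_\rho(h)=1$, and insert $R_2=\sum_{p=1}^{m-1}L_{p+1}+R_{m+1}$ in \eqref{eq:generator}. By Lemmas~\ref{lem:flow} and~\ref{lem:cauchy}, the remainder $R_{m+1}$ contributes $O(1/n^m)$, and $g_{p,\tau}=L_{p+1}\Phi_{t-\tau}h$ satisfies $N_{\rho/(2M)}(g_{p,\tau})=O(1/n^p)$. The induction hypothesis of order $m-p$ gives
\begin{align*}
  \esp{g_{p,\tau}(\bX(\tau))}=\sum_{q=0}^{m-p-1}V_q(\tau,g_{p,\tau})+O(1/n^m).
\end{align*}
Integrate over $\tau$ and sum over $p$. By \eqref{eq:V}, the terms with $p+q=j$ add up to $V_j(t,h)$ for $1\le j\le m-1$. This proves \eqref{eq:induction}, and the theorem is the case $h(\bz)=z_{(k,s)}$ and $\rho=1$. \qed

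\medskip
To identify the terms, consider the system with $C$ copies of each object, that is, the chain on $\calP\cap C^{-1}\mathbb{Z}^{\calI}$ that starts at $\bx$ and jumps by $\Delta_\alpha/C$ at rate $C\beta_\alpha$. The Taylor terms of its generator are $C^{1-m}L_m$, and the remainder bound of Lemma~\ref{lem:cauchy} gains the same factor $C^{1-m}$. The induction above then shows that the expectation of its $(k,s)$ coordinate is $\sum_{j<m}C^{-j}V_j(t,h)+O(1/(Cn)^m)$. Hence $V_j(t,h)$ is the coefficient of $C^{-j}$ in its size expansion.

\section{Conclusion}
\label{sec:conclusion}

The two accuracy theorems of \cite{ag} follow from two properties of the norms \eqref{eq:norm}: composing with the flow costs a constant, and the $m$-th Taylor term of the generator is $O(n^{1-m})$. The second property is no harder to prove for large $m$ than for $m=2$, which is why all orders come together.

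The method uses the analyticity of the rates, which is automatic in this model. It does not apply as it stands to rates that are merely smooth. Its constants grow exponentially with $T$, so, like the original theorems, it gives no bound for the steady state.

\appendix

\section{Integral Form of the Refinement Term}

The refinement term is defined by the ODEs \eqref{eq:vw}, while Section~\ref{sec:proof_rmf} produces an integral. The following computation shows that the two agree.

\begin{lemma}
  \label{lem:integral}
  For $h(\bz)=z_{(k,s)}$, the solution of \eqref{eq:vw} satisfies
  \begin{align*}
    v_{(k,s)}(\bx,t)=\int_0^t(L_2\Phi_{t-\tau}h)(\bphi(\bx,\tau))\,d\tau.
  \end{align*}
\end{lemma}

\begin{proof}
  For $g$ smooth near $\calP$, let
  \begin{align*}
    \lambda_\tau(g)=\sum_iv_i\,\partial_ig+\frac12\sum_{i,j}w_{ij}\,\partial_i\partial_jg.
  \end{align*}
  Here and below, $\bv$ and $\bw$ are taken at time $\tau$, and all functions are evaluated at $\bphi(\bx,\tau)$. Expand $\lambda_\tau(L_1g)=\lambda_\tau(\sum_uf_u\,\partial_ug)$ by the product rule. The terms in which $f$ is not differentiated are exactly those that the motion of $\bphi(\bx,\tau)$ contributes to $\frac{d}{d\tau}\lambda_\tau(g)$. Therefore
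  \begin{align*}
    \frac{d}{d\tau}\lambda_\tau(g)-\lambda_\tau(L_1g)
    ={}&\sum_u\Big(\dot\bv-\bJ\bv-\frac12\sum_{i,j}w_{ij}\,\partial_i\partial_jf\Big)_u\partial_ug\\
    &+\frac12\sum_{i,j}\big(\dot\bw-\bJ\bw-\bw\bJ^{\top}\big)_{ij}\,\partial_i\partial_jg.
  \end{align*}
  By \eqref{eq:vw}, the right-hand side equals $\frac12\sum_{i,j}Q_{ij}\,\partial_i\partial_jg=L_2g$. Lemma~\ref{lem:generator} gives $\frac{d}{d\tau}\Phi_{t-\tau}h=-L_1\Phi_{t-\tau}h$, so
  \begin{align*}
    \frac{d}{d\tau}\big[\lambda_\tau(\Phi_{t-\tau}h)\big]=(L_2\Phi_{t-\tau}h)(\bphi(\bx,\tau)).
  \end{align*}
  Integrate over $[0,t]$, and use $\lambda_0=0$ and $\lambda_t(h)=v_{(k,s)}(\bx,t)$.
\end{proof}

\end{document}
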